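# Polynomial-Size Traffic Bisimulations of Nondegenerate, Uniformly Stable Linear Periodic Event-Triggered Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleizer and Mazo showed that the traffic of a linear periodic event-triggered controller (PETC) has a finite bisimulation if sampling becomes periodic inside a Lyapunov sublevel set of relative level $r$. Their size bound is $O(\bar k^N)$, where $\bar k$ is the number of admissible inter-event times and $N$ is of order $\log(1/r)$. We remove $N$ from the exponent of $\bar k$. Fix a plant of order $n$, a quadratic triggering function and a maximum inter-event time. Suppose that the triggering function does not vanish identically from any nonzero state, and that the loop is exponentially stable uniformly in the checking period $h$. Then, for small $h$, the minimal bisimulation has $O(\bar k^{m(n-1)}r^{-\beta})$ states, where $m$ is the contact order of the triggering function and $\beta$ is independent of $h$ and $r$. The exact order is $\bar k^{n-1}$ for generic closed loops with a small relative threshold. For odd $m$ and $n\ge m+3$, the exponent $m(n-1)$ is optimal up to the additive term $m(m+1)$. Without nondegeneracy, a fixed third-order system can require $\bar k^{\Omega(N)}$ states.

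## 1 Introduction

Control loops that share a network compete for bandwidth, and sampling them at a fixed rate often wastes it. Event-triggered control (ETC) [1] transmits a measurement only when a condition on the current and held states is met. In periodic event-triggered control (PETC) [2], the condition is evaluated once every $h$ time units. The resulting traffic depends on the state, so scheduling it requires a model of the inter-event times.

Two lines of research address this need. The first studies the limit behavior of inter-event times, which can be nearly periodic [3] or chaotic [4]. The second builds finite-state models of them [5, 6, 7]. Within the second line, Gleizer and Mazo [8] obtained an exact model. They let PETC hand over to periodic sampling near the origin, a scheme they call MPETC, and proved that its traffic has a computable finite bisimulation with $O(\bar k^N)$ states. Here $N$ bounds the number of events before the handover. The later $\ell$-complete models of PETC [9] have the analogous bound $O(\bar k^\ell)$ [10, §3.5]. Computed models are much smaller: the example in [8] has 219 states, against a bound above $10^{32}$. Size bounds exist for bisimulations of Pfaffian hybrid systems [11] and for approximate abstractions [12], but we know of no bound for PETC whose degree in $\bar k$ is independent of the horizon.

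This paper gives such a bound for triggering functions that do not vanish identically from any nonzero state. If stability is uniform in $h$, the minimal bisimulation has size polynomial in $1/h$ and $1/r$ (Theorem 1) and is computable with polynomially many arithmetic operations. We then find the exact order in $h$ for generic loops with a small relative threshold (Theorem 2). For odd contact orders, we show that the exponent is nearly optimal in high dimension (Theorem 3). Finally, we show that nondegeneracy cannot be omitted (Theorem 4).

The counting argument follows an idea of Buzzi [13], developed by Kruglikov and Rypdal [14]: the itineraries of a piecewise affine map are controlled by its expansion and by how many pieces meet locally. Their estimates concern one fixed map. Here the number of pieces grows as $h\to0$, and we need a scale, polynomial in $h$, at which only boundedly many of them meet. One limitation is that some constants come from compactness, so our results give growth rates and not numerical estimates.

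### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, its induced matrix norm, and the cardinality of a set. Given $V(x)=x^{\mathsf T}Px$ with $P\succ0$, we write $\|x\|=\sqrt{V(x)}$ and use $\|\cdot\|$ for the induced matrix norm as well. The standard basis vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. The $i$-th iterate of a map $f$ is $f^i$. A *word* is a finite sequence of integers.

## 2 Preliminaries

### 2.1 Periodic event-triggered control

Consider the sampled loop
$$\dot\xi(t)=A\xi(t)+BK\hat\xi(t),\qquad \hat\xi(t)=\xi(t_i)\ \text{ for } t\in[t_i,t_{i+1}),\tag{1}$$
with $\xi(t)\in\mathbb R^n$, $n\ge2$. Every $h$ time units, a quadratic form in $(\xi,\hat\xi)$ with symmetric matrix $Q$ is evaluated. A sample is taken when it is positive, or after $\bar k=\lfloor\bar\tau/h\rfloor$ checks, where $\bar\tau\ge h$ is the maximum inter-event time. Put $A_c=A+BK$ and
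$$\Phi(t)=\int_0^te^{As}\,ds,\qquad M(t)=I+\Phi(t)A_c,\qquad G(t)=\begin{bmatrix}M(t)\\ I\end{bmatrix}^{\mathsf T}Q\begin{bmatrix}M(t)\\ I\end{bmatrix}.$$
From a sample $x$, the state evolves as $M(t)x$ and the triggering function as $g_x(t)=x^{\mathsf T}G(t)x$. The discrete inter-event time and the next sample are
$$\kappa(x)=\min\{k\ge1: g_x(kh)>0\text{ or }k=\bar k\},\qquad f(x)=M(h\kappa(x))x.\tag{2}$$
Note that $\kappa(\lambda x)=\kappa(x)$ for $\lambda\ne0$. The word of length $\ell$ generated by $x$ is
$$\sigma_\ell(x)=\kappa(x)\,\kappa(f(x))\cdots\kappa(f^{\ell-1}(x)).$$
We also use the inter-event time under continuous checking,
$$\tau(x)=\min\big\{\bar\tau,\ \inf\{t>0:g_x(t)>0\}\big\}.$$

### 2.2 Transition systems

**Definition 1** (Transition system and bisimulation [16]). A system is a tuple $(\mathcal X,\mathcal X_0,\mathcal E,\mathcal Y,H)$ of states, initial states, edges, outputs and an output map. A relation between the states of two systems is a *bisimulation* if:

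1. every initial state of either system is related to an initial state of the other;
2. related states have equal outputs;
3. every edge leaving one of two related states is matched by an edge leaving the other, with related endpoints.

When every state has exactly one successor, $\operatorname{tr}(x)$ denotes the infinite output sequence, or *trace*, from $x$.

## 3 Problem formulation

The *data* $(A,B,K,Q,\bar\tau,P)$ are fixed, while $h$ and $r\in(0,1)$ vary.

**Assumption 1.** There are $c\ge1$ and $a\in(0,1)$ such that $V(f^i(x))\le c\,a^iV(x)$ for all $x$ and all $i\ge0$.

**Assumption 2.** A period $h_{\mathrm P}>0$ is given with $V(M(h_{\mathrm P})x)\le V(x)$ for all $x$.

The setting of [8] is the case $c=1$. We say that Assumption 1 holds *uniformly* if the same $c$ and $a$ work for all sufficiently small $h$.

**Remark 1.** If $G(0)\prec0$, all inter-event times exceed some $t_*>0$ independent of $h$. A guarantee $V(\xi(t))\le ce^{-2bt}V(\xi(0))$, with $b>0$ and $c$ independent of $h$, then gives uniformity with $a=e^{-2bt_*}$.

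As in [8], the initial state lies in a known sublevel set, which we scale to $\mathcal X_0=\{V\le1\}$. Let $\mathcal X_{\mathrm P}=\{V\le r\}$. In the MPETC traffic system $\mathcal S_{\mathrm E}$, a state $x\notin\mathcal X_{\mathrm P}$ has output $h\kappa(x)$ and successor $f(x)$. A state $x\in\mathcal X_{\mathrm P}$ has output $h_{\mathrm P}$ and successor $M(h_{\mathrm P})x\in\mathcal X_{\mathrm P}$. The state set $\mathcal X$ consists of the states reachable from $\mathcal X_0$.

**Assumption 3** (Nondegeneracy). For every $x\ne0$, the function $g_x$ is not identically zero.

**Problem 1.** Let $\mu(h,r)$ be the least number of states of a system bisimilar to $\mathcal S_{\mathrm E}$. Determine how $\mu(h,r)$ grows as $h$ and $r$ decrease, and construct a model of that size.

## 4 Main result

The size of the model is governed by the zeros of $g_x$ up to the continuous triggering instant.

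**Definition 2** (Contact order). Let Assumption 3 hold. The *contact order* $m$ is the least positive integer such that, for all $x\neq0$, every zero of $g_x$ in $[0,\tau(x)]$ has multiplicity at most $m$. Let $\nu\ge2$ be the least integer such that, for all $x\ne0$, there are at most $\nu-1$ such zeros, counted with multiplicity.

Neither number depends on $h$, and Lemma 1 below shows that both are finite. The case $m=1$ corresponds to transversal crossings. We first show that Assumption 3 is mild.

**Proposition 1.**

1. Assumption 3 holds if $G(0)\prec0$.
2. Under Assumption 3, $m\le n(n+3)/2$.
3. If $A$ is cyclic and $A_c$ is invertible, then Assumption 3 holds with $m\le n$ for almost every $Q$.

*Proof.* Item 1 follows from $g_x(0)<0$.

For item 2, let $\chi$ be the characteristic polynomial of $A$. Constants and the entries of $M(t)x$ lie in the $(n+1)$-dimensional solution space of $\chi(\frac{d}{dt})\dot y=0$. Pairwise products of solutions span a space that contains $g_x$, is closed under differentiation, and has dimension $d\le(n+1)(n+2)/2$. By the Cayley–Hamilton theorem, $g_x$ solves a monic linear differential equation of order $d$. Its zeros therefore have multiplicity at most $d-1$.

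For item 3, let $d(x)\in\{1,\dots,n\}$ be the dimension of the smallest $A$-invariant subspace containing $A_cx$. A cyclic matrix has finitely many invariant subspaces. Hence the pairs $(t,x)$ with $t\in\mathbb R$, $|x|=1$ and $d(x)=d$ form finitely many manifolds of dimension $d$.

At such a pair, the $d+1$ linear functionals $Q\mapsto g_x^{(j)}(t)$, $0\le j\le d$, are independent. Indeed, for $u\in\mathbb R^n$ and $v\in\mathbb R$, the form $(x^{\mathsf T}\hat\xi)(u^{\mathsf T}\xi+v\,x^{\mathsf T}\hat\xi)$ gives $g_x(t)=u^{\mathsf T}M(t)x+v$. Its derivatives of orders $j=1,\dots,d$ are $u^{\mathsf T}e^{At}A^{j-1}A_cx$, and these can be prescribed freely. So the triples $(t,x,Q)$ at which all $d+1$ functionals vanish form finitely many manifolds of dimension one less than that of the space of matrices $Q$. Their projections to that space have measure zero. ∎

Item 1 covers the relative threshold $|\xi-\hat\xi|>\theta|\xi|$ of [1] for every $\theta>0$.

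The next lemma is the key estimate. Although $\kappa$ has up to $\bar\tau/h$ values, at most $\nu$ of them occur at the scale $h^m$.

**Lemma 1.** Under Assumption 3, $m$ and $\nu$ are finite. Moreover, there are $\delta,h_0\in(0,1]$, depending only on the data, such that for all $h\le h_0$ and $y\ne0$, the function $\kappa$ takes at most $\nu$ values on
$$\{x:\|x-y\|\le\delta h^m\|y\|\}.$$

*Proof.* By homogeneity it suffices to consider $\|y\|=1$.

**Step 1: local estimates.** Fix $x^*$ with $\|x^*\|=1$. The nonzero analytic function $g_{x^*}$ has finitely many zeros $s_i$ in $[0,\tau(x^*)]$, with multiplicities $m_i$. If $\tau(x^*)=\bar\tau$, put $T=\bar\tau$. Otherwise, since zeros are isolated, we can choose $T\in(\tau(x^*),\bar\tau)$ with $g_{x^*}>0$ on $(\tau(x^*),T]$.

By continuity there are a bounded open neighborhood $U$ of $x^*$, open intervals $I_i\ni s_i$, and numbers $\eta>0$ and $h^*\in(0,T)$ such that, for all $x\in U$:

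- (a) $|g_x^{(m_i)}|\ge\eta$ on $I_i$;
- (b) $|g_x|\ge\eta$ on $[0,T]\setminus\bigcup_iI_i$;
- (c) if $T<\bar\tau$, then $g_x\ge\eta$ on $[T-h^*,T]$.

By (c), $\tau(x)\le T$ and $h\kappa(x)\le T$ whenever $x\in U$ and $h\le h^*$. By (a), (b) and Rolle's theorem, $g_x$ has at most $\sum_i m_i$ zeros in $[0,T]$, counted with multiplicity. Finitely many sets $U$ cover the unit sphere, so $m$ and $\nu$ are finite.

Take $\eta$ and $h_0\le1$ small enough for every member of this cover. Choose $\delta\le1$ so that every closed $\delta$-ball centered on the sphere lies in one member. Since $G$ is bounded on $[0,\bar\tau]$, we can decrease $\delta$ so that
$$|g_x(t)-g_y(t)|<\eta(h/2)^m\quad\text{if }\|y\|=1,\ \|x-y\|\le\delta h^m,\ t\in[0,\bar\tau].\tag{3}$$

**Step 2: few checks are close to zero.** Fix $y$ and a member $U$ containing its $\delta$-ball. Call an index $k$ with $0<kh\le T$ *uncertain* if $|g_y(kh)|<\eta(h/2)^m$, and *certain* otherwise. By (b), if $k$ is uncertain then $kh$ lies in some $I_i$.

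We use the divided-difference argument familiar from sublevel set estimates [15]. Let $j=m_i$, and suppose that $I_i$ contains $j+1$ uncertain checking instants $u_0<\dots<u_j$. The mean value theorem for divided differences, together with (a) and $|u_p-u_q|\ge h|p-q|$, gives
$$\frac{\eta}{j!}\le\left|\sum_{p=0}^j\frac{g_y(u_p)}{\prod_{q\ne p}(u_p-u_q)}\right|<\sum_{p=0}^j\frac{\eta(h/2)^m}{h^j\,p!\,(j-p)!}=\frac{\eta}{j!}\Big(\frac h2\Big)^{m-j}\le\frac\eta{j!}.$$
This is a contradiction. Hence at most $\sum_im_i\le\nu-1$ indices are uncertain.

**Step 3: the values of $\kappa$.** Let $k^*$ be the first certain index with $g_y(k^*h)>0$, or $\bar k$ if there is none. Take $x$ with $\|x-y\|\le\delta h^m$. By (3), $g_x$ and $g_y$ have the same sign at every certain index. Since $h\kappa(x)\le T$, it follows from (2) that $\kappa(x)$ is either uncertain or equal to $k^*$. ∎

We now propagate this estimate along trajectories. Put
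$$L=\max_{0\le t\le\bar\tau}\|M(t)\|\ge1,\qquad \Lambda=\nu L^{n-1}.$$
For $\rho\in(0,1]$, define
$$W_\ell(\rho)=\{\sigma_\ell(x):\ \|x\|=1,\ \|f^i(x)\|\ge\rho\text{ for }0\le i<\ell\}.$$

**Lemma 2.** Under Assumption 3, there is $C_1$, depending only on the data, such that for all $h\le h_0$, $\ell\ge1$ and $\rho\in(0,1]$,
$$|W_\ell(\rho)|\le C_1\,h^{-m(n-1)}\rho^{-(n-1)}\Lambda^\ell.$$

*Proof.* Let $\varepsilon=\delta h^m\rho L^{-\ell}\le1$. Partition the unit vectors admitted in the definition of $W_\ell(\rho)$ into $O(\varepsilon^{-(n-1)})$ sets of diameter at most $\varepsilon$. It suffices to show that each set generates at most $\nu^\ell$ words.

Consider the points of one set that share a prefix $k_1\cdots k_i$, where $0\le i<\ell$. On these points, $f^i$ is the single linear map $M(k_ih)\cdots M(k_1h)$, whose norm is at most $L^i$. Let $y$ be one of their images. Then $\|y\|\ge\rho$, and all the other images are within $L^i\varepsilon\le\delta h^m\|y\|$ of $y$. By Lemma 1, these points extend the prefix in at most $\nu$ ways. Induction on $i$ completes the proof. ∎

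The following is the model of [8], with states that have equal traces merged.

**Definition 3.** The *trace model* $\mathcal S^*$ has states $\operatorname{tr}(\mathcal X)$ and initial states $\operatorname{tr}(\mathcal X_0)$. The output of a trace is its first entry, and its successor is obtained by deleting that entry.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $N=\lceil\log_a(r/c)\rceil$. Then $\mathcal S^*$ is finite, is bisimilar to $\mathcal S_{\mathrm E}$, and has exactly $\mu(h,r)$ states. If Assumption 3 also holds, then for all $h\le h_0$,
$$\mu(h,r)\le C\,h^{-m(n-1)}\Big(\frac cr\Big)^{\beta},\qquad \beta=\frac{n-1}2+\frac{\log\Lambda}{\log(1/a)},\tag{4}$$
where $C$ depends only on the data. In particular, if Assumption 1 holds uniformly, the bound (4) is polynomial in $1/h$ and $1/r$.

*Proof.* **Step 1: finiteness and bisimilarity.** We argue as in [8]. Since $ca^N\le r$, every trajectory from $\mathcal X_0$ enters $\mathcal X_{\mathrm P}$ within $N$ steps, and it stays there. Every trace thus has the form
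$$hk_1,\dots,hk_\ell,h_{\mathrm P},h_{\mathrm P},\dots,\tag{5}$$
where $\ell\le N$ is the number of steps to $\mathcal X_{\mathrm P}$. So $\mathcal S^*$ is finite. The trace of the successor of $x$ is the shift of $\operatorname{tr}(x)$, so $\{(x,\operatorname{tr}(x)):x\in\mathcal X\}$ is a bisimulation.

**Step 2: minimality.** Take any bisimulation between $\mathcal S_{\mathrm E}$ and another system. Every $x\in\mathcal X$ is reachable, hence related to some state. Suppose that $x$ and $y$ are related to the same state $z$. Then their outputs agree. The edge from $x$ is matched by an edge $z\to z'$, which in turn is matched by the unique edge from $y$. So the successors of $x$ and $y$ are both related to $z'$. By induction, $\operatorname{tr}(x)=\operatorname{tr}(y)$. The other system therefore has at least $|\operatorname{tr}(\mathcal X)|$ states.

**Step 3: size.** Let $x\in\mathcal X\setminus\mathcal X_{\mathrm P}$ have the trace (5). Then $\|x\|\le\sqrt c$, and $\|f^i(x)\|>\sqrt r$ for $i<\ell$. Normalizing $x$ shows that $k_1\cdots k_\ell\in W_\ell(\sqrt{r/c})$. By Lemma 2 and $\Lambda\ge2$,
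$$\mu(h,r)\le1+\sum_{\ell=1}^N\big|W_\ell(\sqrt{r/c})\big|\le1+2C_1h^{-m(n-1)}(c/r)^{(n-1)/2}\Lambda^N.\tag{6}$$
Finally, $\Lambda^N\le\Lambda\,(c/r)^{\log\Lambda/\log(1/a)}$. ∎

**Remark 2.** Conditions (a)–(c) persist, with $\eta$ halved, under small changes of $Q$. Hence (4) also holds for small $h$ when the triggering matrix depends on $h$ and converges, as $h\to0$, to a matrix satisfying Assumption 3. In that case $m$ and $\nu$ are those of the limit. This accommodates predictive conditions such as the one in [8].

**Proposition 2** (Complexity). Let Assumptions 1–3 hold, let $h\le h_0$, and let $\bar\mu$ be the right-hand side of (4). Given the matrices $M(kh)$ and $G(kh)$, the model $\mathcal S^*$ can be computed with $\bar\mu\,\bar k\,(N\bar k)^{n+1}2^{O(n)}$ real arithmetic operations and comparisons.

*Proof.* Call a word of length $\ell\ge0$ *feasible* if it equals $\sigma_\ell(x)$ for some $x\in\mathcal X_0$ with $f^i(x)\notin\mathcal X_{\mathrm P}$ for all $i<\ell$. Call it *complete* if some such $x$ also has $f^\ell(x)\in\mathcal X_{\mathrm P}$. The feasible words form a prefix tree of depth at most $N$, with at most $\bar\mu$ nodes by (6).

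Explore this tree from the empty word, testing each node for completeness and each of its $\bar k$ extensions for feasibility. As in [8], each test concerns $s=O(N\bar k)$ quadratic inequalities in $n$ variables. Their solvability can be decided in $s^{n+1}2^{O(n)}$ operations [17]. The states of $\mathcal S^*$ are the shifts of the traces (5) of complete words. Duplicates are removed within the same bound by deleting trailing entries $h_{\mathrm P}$ and storing the reversed sequences in a tree. ∎

The algorithm needs no knowledge of $m$, $\nu$ or $\delta$.

### 4.1 Sharpness of the exponent

For $m=1$, the exponent in (4) is attained by the most common triggering condition.

**Theorem 2.** There is a proper algebraic subset $\mathcal Z\subset\mathbb R^{n\times n}$ with the following property. Let $A_c\notin\mathcal Z$ satisfy $A_c^{\mathsf T}P+PA_c\prec0$, let Assumption 2 hold, and fix $r\in(0,1)$. For the triggering condition $|\xi-\hat\xi|^2>\theta^2|\xi|^2$, with any sufficiently small fixed $\theta>0$,
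$$\mu(h,r)=\Theta\big(h^{-(n-1)}\big)\qquad\text{as }h\to0.$$

*Proof.* **Step 1: upper bound.** Write $M(t)=I+tE(t)$, where $E$ is analytic and $E(0)=A_c$ is invertible. Put $\gamma(t,x)=t|E(t)x|/|M(t)x|$. By compactness of the sphere, there is $t_0\in(0,\bar\tau)$ such that $\gamma$ is analytic with $\partial_t\gamma>0$ for $|t|\le t_0$ and $x\neq0$. By the Lyapunov inequality, we may also require $\|M(t)\|<1$ on $(0,t_0]$.

For small $|\theta|$, the equation $\gamma(t,x)=\theta$ has a unique solution $t=\tau_\theta(x)$ in $(-t_0/2,t_0/2)$, and it is analytic in $(\theta,x)$. We have $g_x=|M(t)x|^2(\gamma^2-\theta^2)$. So for $\theta>0$ we obtain $\tau=\tau_\theta$, $m=1$, and
$$\tau_\theta(x)<h\kappa(x)\le\tau_\theta(x)+h\qquad\text{for }h\le t_0/2.\tag{7}$$
The inter-event times of nonzero states thus lie in a compact subinterval of $(0,t_0]$ that does not depend on $h$. Assumption 1 holds uniformly with $c=1$, and Theorem 1 gives the upper bound.

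**Step 2: the set $\mathcal Z$.** Let $\psi(x)=|A_cx|^2/|x|^2$, and let $\mathcal D$ denote differentiation along the vector field $A_cx$. Put $\Psi=(\psi,\mathcal D\psi,\dots,\mathcal D^{n-2}\psi)$. The Jacobian determinant of $\Psi$ with respect to $x_2,\dots,x_n$ is a polynomial in $(A_c,x)$ divided by a power of $|x|^2$. Let $\mathcal Z$ be the algebraic set of matrices for which it vanishes identically in $x$.

To see that $\mathcal Z$ is proper, take $A_c=-\operatorname{diag}(1,\dots,n)$ and set $p_i=x_i^2/x_1^2$ for $2\le i\le n$. Then
$$\psi=\frac{1+\sum i^2p_i}{1+\sum p_i},\qquad \mathcal D=\sum(2-2i)p_i\partial_{p_i},\qquad \partial_{p_i}\mathcal D^j\psi\big|_{p=0}=(i^2-1)(2-2i)^j.$$
The last matrix is a scaled Vandermonde matrix and is nonsingular. The Jacobian remains nonsingular for small positive $p_i$, where $(x_2,\dots,x_n)\mapsto p$ is a local diffeomorphism.

**Step 3: the first $n-1$ inter-event times are independent.** Let $A_c\notin\mathcal Z$, and fix $x^*$ with $\|x^*\|=1$ at which $\Psi$ has rank $n-1$. Write $\tau_\theta=\theta u_\theta$ and $F_\theta(x)=M(\tau_\theta(x))x$. Then $u_0=\psi^{-1/2}$ (compare [3]), and
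$$F_\theta(x)=x+\theta u_0(x)A_cx+O(\theta^2).$$
For a function $v_\theta(x)$ analytic in $(\theta,x)$, put $(\Delta v)_\theta=(v_\theta\circ F_\theta-v_\theta)/\theta$. This is again analytic, with value $u_0\mathcal Dv_0$ at $\theta=0$. By induction, for $j\ge1$,
$$(\Delta^ju)_0=-\tfrac12\psi^{-(j+3)/2}\,\mathcal D^j\psi+\big(\text{a smooth function of }\psi,\dots,\mathcal D^{j-1}\psi\big).$$
This triangular form shows that $(u,\Delta u,\dots,\Delta^{n-2}u)$ has rank $n-1$ at $x^*$ for $\theta=0$, and hence for small $\theta$. For fixed $\theta>0$, its components are constant linear combinations of the components of
$$\mathcal T=(\tau_\theta,\ \tau_\theta\circ F_\theta,\ \dots,\ \tau_\theta\circ F_\theta^{n-2}).$$
So $\mathcal T$ has rank $n-1$ at $x^*$. Since $\mathcal T$ is constant along rays, its image of the unit sphere contains a ball in $\mathbb R^{n-1}$.

**Step 4: lower bound.** Take $\theta$ small enough that $V(F_\theta^i(x))>(1+r)/2$ whenever $\|x\|=1$ and $i\le n-2$. By (7), $\|f(x)-F_\theta(x)\|=O(h)\|x\|$. The maps $F_\theta$ and $\tau_\theta$ are Lipschitz on compact sets avoiding the origin. Hence, for small $h$, the first $n-1$ outputs from a unit vector $x$ are produced by PETC and lie within $O(h)$ of $\mathcal T(x)$, uniformly in $x$. A fixed ball in $\mathbb R^{n-1}$ is therefore covered by $\mu(h,r)$ balls of radius $O(h)$. Comparing volumes gives the result. ∎

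The factor $m$ in the exponent is also needed. In the next construction, a flat crossing of the triggering function measures the state with precision close to $h^m$. The final count is a volume argument of the kind used in data-rate theorems [18].

**Theorem 3.** Let $m$ be odd and $n\ge m+3$. There are data with $\bar\tau=1$, $P=I$, $G(0)\prec0$ and contact order $m$ that satisfy Assumption 1 uniformly with $c=1$, satisfy Assumption 2, and have the following property. For every $\alpha<m(n-m-2)$ there is $r\in(0,1)$ such that $\mu(1/\bar k,r)\ge\bar k^{\alpha}$ for all sufficiently large integers $\bar k$.

*Proof.* Put $d=n-m-2$ and write the state as $(z,w)\in\mathbb R^{m+2}\times\mathbb R^d$.

**Step 1: the plant.** Let $J$ be the nilpotent shift on $\mathbb R^{m+2}$, with $Je_j=e_{j+1}$ and $Je_{m+2}=0$. Take $A=\operatorname{diag}(\varepsilon_0J,0)$ and $B=I$. Given a matrix $R$, choose $K$ so that $A_c=\Phi(1)^{-1}(R-I)$. Then $M(t)=I+\Pi(t)(R-I)$ and $M(1)=R$, where
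$$\Pi(t)=\Phi(t)\Phi(1)^{-1}=\operatorname{diag}\Big(\sum_{j=0}^{m+1}\pi_j(t)\varepsilon_0^jJ^j,\ tI\Big),\qquad \sum_{j\ge0}\pi_j(t)s^j=\frac{e^{ts}-1}{e^s-1}.$$
Here $\pi_0(t)=t$. For $j\ge1$, the polynomial $\pi_j$ has degree $j+1$ and vanishes at $0$ and $1$. Fix $\varepsilon_0>0$ so that $|\Pi(t)-tI|\le t/4$ on $[0,1]$.

Let $\zeta(t)=(1-t,-\varepsilon_0\pi_1(t),\dots,-\varepsilon_0^{m+1}\pi_{m+1}(t))$. Its last $m+1$ entries form a basis of the polynomials of degree at most $m+2$ vanishing at $0$ and $1$. Its first $m$ entries form a basis of those of degree at most $m$ vanishing at $1$. So there are linear functionals $\lambda_1,\lambda_2$ of $z_2,\dots,z_{m+2}$, and $\lambda_3$ of $z_1,\dots,z_m$, with
$$\lambda_1(\zeta)=t(1-t),\qquad\lambda_2(\zeta)=t(1-t)(t-\tfrac12)^m,\qquad\lambda_3(\zeta)=(t-\tfrac12)^m-2^{-m}.$$

With $S=\operatorname{diag}(1,\dots,d)$, define
$$R(z,w)=\varepsilon\big(\lambda_1(z)e_1,\ Sw-\lambda_2(z)b\big),\qquad D(t)=\frac St+\frac{\varepsilon S^2}{1-t}.$$
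For $\varepsilon\ge0$, the matrix $D(\frac12)$ is diagonal with distinct entries, so $(D(\frac12),\mathbf 1^{\mathsf T})$ is observable. Choose $b$ by pole placement so that $D(\frac12)-b\mathbf 1^{\mathsf T}$ is nilpotent. This $b$ stays bounded as $\varepsilon\to0$, so we can fix $\varepsilon>0$ with $|R|\le1/5$. Then
$$|M(t)|\le|I-\Pi(t)|+|\Pi(t)|\,|R|\le1-t/2\qquad\text{on }[0,1].\tag{8}$$

**Step 2: the triggering function.** Use the quadratic form
$$\hat z_1\big(\lambda_3(z)+2^{-m}\hat z_1-\mathbf 1^{\mathsf T}\hat w\big)-\Gamma\big(|\hat\xi|^2-\hat z_1^2\big).$$
Since $m$ is odd, its value at $t=0$ on the $z_1$-axis is $-2^{-m}z_1^2$. Hence $G(0)\prec0$ for large $\Gamma$. The point $(\zeta(\frac12),0)$ is off that axis, because $\lambda_1(\zeta(\frac12))\ne0$. Increasing $\Gamma$, we obtain $g_x<0$ on $[0,1]$ for all $x$ in a neighborhood $U$ of this point.

By $G(0)\prec0$ and (8), Assumption 1 holds uniformly with $c=1$, and Assumption 2 holds with $h_{\mathrm P}=1$. The first $m$ entries of $M(t)x$ are polynomials of degree at most $m$, and therefore so is $g_x$. For $x=(e_1,w)$,
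$$M(t)x=\big(\zeta(t),\ (1-t)w+\varepsilon tSw\big),\qquad g_x(t)=(t-\tfrac12)^m-\mathbf 1^{\mathsf T}w-\Gamma|w|^2.\tag{9}$$
Taking $w=0$ shows that the contact order is exactly $m$.

**Step 3: one round.** Let $h=1/\bar k$ be small, and start from $(e_1,w)$ with $w$ small. Put $p=\mathbf 1^{\mathsf T}w+\Gamma|w|^2$. By (9), the first inter-event time $t$ satisfies
$$0<t-\tfrac12-p^{1/m}\le h.\tag{10}$$
The new sample lies in $U$, so the second inter-event time is $1$. We call these two events a *round*. After it, the state is $\varepsilon t(1-t)\,(e_1,w^+)$, where
$$w^+=D(t)w-(t-\tfrac12)^mb.\tag{11}$$
By homogeneity, the next round proceeds as if it started from $(e_1,w^+)$.

Fix $\eta\in(0,\frac12)$. Suppose that $h^{m-\eta}\le\rho\le h^\eta$ and $|w|=O(\rho)$. Then (10) gives
$$t-\tfrac12=O(\rho^{1/m}),\qquad (t-\tfrac12)^m=\mathbf 1^{\mathsf T}w+O(\rho^2+h\rho^{1-1/m}).$$
Each of $\rho$, $\rho^{1/m}$ and $h\rho^{-1/m}$ is at most $h^{\eta/m}$. Thus, uniformly in $\rho$,
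$$w^+=\big(D(\tfrac12)-b\mathbf 1^{\mathsf T}\big)w+O(\rho h^{\eta/m}).$$

**Step 4: counting.** Start with $|w|\le\rho$. For $d$ rounds, $w$ remains $O(\rho)$. By nilpotency, its norm at the end is $O(\rho h^{\eta/m})$, which is at most $\rho h^{\eta/(2m)}$ for small $h$. Repeat this with $\rho$ replaced by $\max\{h^{m-\eta},\rho h^{\eta/(2m)}\}$. After $\ell=d\lceil2m^2/\eta\rceil$ rounds, the ball $|w|\le h^\eta$ has been mapped into the ball $|w|\le h^{m-\eta}$.

Two initial points with the same $2\ell$ inter-event times undergo the same affine maps (11). These maps do not decrease distances, since $D(t)$ is diagonal with entries at least $1$. The two points are therefore at most $2h^{m-\eta}$ apart. By volume, at least $2^{-d}h^{-(m-2\eta)d}$ different words occur.

The initial states $\frac12(e_1,w)$ belong to $\mathcal X_0$. During the $\ell$ rounds, the first coordinate of every sample exceeds a positive constant independent of $h$. Choose $r$ below the square of this constant. Then the words just counted are prefixes of different traces of $\mathcal S_{\mathrm E}$. Choosing $\eta$ with $(m-2\eta)d>\alpha$ completes the proof. ∎

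### 4.2 Derived results for the original PETC

Lemma 2 also applies when there is no periodic phase. The states of the $\ell$-complete model of [9] are the words $\sigma_\ell(x)$, $x\in\mathbb R^n$. Let $\omega_\ell(h)$ be their number. Its growth rate $\limsup_\ell\ell^{-1}\log\omega_\ell(h)$ is the behavioral entropy studied in [4].

**Proposition 3.** Let Assumption 3 hold, and suppose that
$$M(t)x\ne0\quad\text{for all }x\ne0\text{ and }t\in[0,\tau(x)].\tag{12}$$
There are $h_1>0$ and $\Lambda_1$, depending only on the data, such that
$$\omega_\ell(h)\le1+C_1h^{-m(n-1)}\Lambda_1^\ell\qquad\text{for all }h\le h_1,\ \ell\ge1.$$
In particular, the behavioral entropy stays bounded as $h\to0$.

*Proof.* We claim that there is $\lambda\in(0,1]$ with $\|f(x)\|\ge\lambda\|x\|$ for all $x$ and all small $h$. Otherwise there are periods $h_i\to0$ and unit vectors $x_i\to x$ whose inter-event times converge to some $t$ with $M(t)x=0$. At every checking instant before the event, $g_{x_i}\le0$. In the limit, $g_x\le0$ on $(0,t)$, so $t\le\tau(x)$. This contradicts (12).

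Every $x\ne0$ therefore has $\sigma_\ell(x)\in W_\ell(\lambda^\ell)$. Lemma 2 gives the bound with $\Lambda_1=\Lambda\lambda^{-(n-1)}$. ∎

Every relative threshold satisfies (12), because $|x|\le(1+\theta)|M(t)x|$ on $[0,\tau(x)]$.

## 5 Case study

One example shows that neither Assumption 3 nor condition (12) can be dropped, and that a power of $1/r$ is needed in (4). Take $B=P=I$, $\bar\tau=9/8$, $h_{\mathrm P}=1$, and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad K=-\begin{bmatrix}3/2&1/2\\0&1\end{bmatrix}.$$
The triggering condition is $\hat\xi_1\hat\xi_2-\hat\xi_1^2-\xi_2\hat\xi_2>0$. With $s=1-t$,
$$M(t)=\begin{bmatrix}(3s-1)/2&s(1-s)/2\\0&s\end{bmatrix},\qquad g_x(t)=x_1x_2-x_1^2-sx_2^2.$$
Thus $G(0)\prec0$ and $m=1$. For $h\le1/8$, every event has $s\in[-\frac18,\frac14]$. There the squared Frobenius norm of $M(t)$ is at most $(\frac{11}{16})^2+(\frac3{32})^2+(\frac14)^2<\frac23$. So Assumption 1 holds uniformly with $c=1$ and $a=2/3$, and Assumption 2 holds.

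The *extended system* has an additional state $\dot\xi_3=-\xi_3$, which the triggering function ignores. It satisfies Assumptions 1 and 2 with the same constants, but violates Assumption 3 at $e_3$.

**Theorem 4.** Let $h=q^{-2}$, where $q$ is a sufficiently large multiple of $4$. For every $\ell\ge1$:

1. the planar system has $\omega_\ell(h)\ge(q/4)^\ell$ and $\mu\big(h,(4q)^{-2\ell}\big)\ge(q/4)^\ell$;
2. the extended system with $r=10^{-\ell}$ has $\mu(h,r)\ge(\bar k/18)^{N/12}$, where $N=\lceil\log_{2/3}r\rceil$.

*Proof.* Use the coordinate $w=x_1/x_2$. For each integer $j$ with $q/4\le|j|\le q/2$, let
$$I_j=\{w<\tfrac12:\ jh<w-w^2<(j+1)h\}.$$
On this interval $\kappa=q^2-j$, so the event has $s=jh$. The next value of $w$ is given by the affine map
$$w^+=s-\frac{(1-3s)(w-s)}{2s}.$$
Put $u=j/q$. The endpoints of $I_j$ satisfy $w-s=(\vartheta+u^2)q^{-2}+O(q^{-3})$, with $\vartheta=0$ and $\vartheta=1$. At these endpoints, uniformly in $j$,
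$$qw=u+O(1/q),\qquad qw^+=\frac u2-\frac{\vartheta}{2u}+O(1/q).$$

For $u\in[\frac14,\frac12]$, the main term of $qw^+$ is at least $\frac18$ when $\vartheta=0$ and at most $-\frac34$ when $\vartheta=1$. For $u\in[-\frac12,-\frac14]$, it is at most $-\frac18$ when $\vartheta=0$ and at least $\frac34$ when $\vartheta=1$. So for large $q$, the image of $I_j$ contains every $I_{j'}$ with $jj'<0$. By pulling back intervals, every sequence $j_1,\dots,j_\ell$ with alternating signs is realized by some unit vector $x$. This gives at least $(q/4)^\ell$ words.

Such a vector has $|x_2|\ge\frac12$, and each event multiplies $|x_2|$ by $|s|\ge1/(4q)$. Hence $V(f^i(x))>(4q)^{-2\ell}$ for $i<\ell$, which proves item 1.

For item 2, start the extended system at $(x,1)/\sqrt2$. The third coordinate keeps $V\ge\frac12e^{-9i/4}>10^{-\ell}$ at the $i$-th sample, for $i<\ell$. Since $\bar k=9q^2/8$, we obtain $\mu(h,r)\ge(q/4)^\ell=(\bar k/18)^{\ell/2}$. Finally, $N\le6\ell$. ∎

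By item 1, the entropy of the planar system is unbounded as $h\to0$. Here (12) fails, because $\tau(e_2)=1$ and $M(1)e_2=0$. Letting $\ell\to\infty$ and then $q\to\infty$ also shows that any bound of the form (4) for this system needs an exponent of $1/r$ of at least $\frac12$. By item 2, under the assumptions of [8] alone, the bound $O(\bar k^N)$ is optimal up to a constant factor in the exponent.

## 6 Conclusions

For fixed data with a nondegenerate triggering function, and with stability uniform in the checking period, the minimal bisimulation of MPETC traffic has size polynomial in $1/h$ and $1/r$. Its degree in $1/h$ is at most $m(n-1)$, whatever the horizon. This degree is exact for generic closed loops with a small relative threshold. Without nondegeneracy, no degree independent of the horizon holds in general.

The best exponents are not fully determined. For odd $m\ge3$ and $n\ge m+3$, the worst-case degree lies between $m(n-m-2)$ and $m(n-1)$. We have no corresponding construction for even $m$, and we do not claim that $\beta$ is optimal.
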